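# CUBE ROOT ASYMPTOTICS UNDER MIXING: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of a corrected form of Seo and Otsu's (2013) cube root limit theorem for M-estimators with dependent observations and drifting criteria. A correction is unavoidable: a one-dimensional example meets all of the original hypotheses and violates the conclusion. We keep the boundedness, curvature and envelope conditions, drop two others, and require the variance of an increment of the empirical criterion to be at most linear in the parameter distance. The limit law then holds for consistent estimators under strong mixing at a faster than polynomial rate, provided that the effective sample size grows polynomially, the limiting covariance exists, and the limit process has a unique maximizer. One cumulant bound supplies both the central limit theorem and the maximal inequality. The original statement is recovered for finitely dependent data and for criteria with sharp edges.

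## 1. Introduction

Maximizers of discontinuous sample criteria often converge at the rate $n^{1/3}$ to the maximizer of a Gaussian process with quadratic drift. Chernoff's (1964) mode estimator and Manski's (1975) maximum score estimator are early examples, and Kim and Pollard (1990) gave a general theory for independent data.

Seo and Otsu (2013, Theorems 1 and 3; 2018, Theorem 1) stated an extension to geometrically $\beta$-mixing data and to criteria involving a bandwidth. Their argument estimates bracketing numbers in a norm $\|\cdot\|_{2,\beta}$ that depends on the mixing rate. It then invokes the maximal inequality of Doukhan, Massart and Rio (1995), which rests on coupling and adaptive truncation, and the central limit theorem of Rio (1997).

That extension cannot be proved at its stated strength, because it is false. Inequality (3) of the 2013 paper compares $\|\cdot\|_{2,\beta}$ with the $L_2$-norm through a constant that is finite only for finitely dependent data. Section 3 shows that the conclusion itself can fail, however fast the mixing coefficients are required to decay, unless they are required to vanish eventually.

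This article therefore proves the theorem under one added hypothesis, a variance bound that the invalid comparison would have implied. In exchange, two of the original hypotheses are dropped and $\beta$-mixing is relaxed to strong mixing. Fixed and drifting criteria are treated together. No hypothesis has to be added when the data are finitely dependent, or when the criterion has a sharp edge in the sense of Corollary 1.

The proof rests on one observation. After localization, each summand is smaller than a negative power of $n$, while dependence is negligible beyond any positive power of $n$. Counting terms then shows that all cumulants beyond the second are small. This gives asymptotic normality, and it also gives moment bounds good enough for plain dyadic chaining. No entropy integral, blocking, truncation, or limit theorem for mixing sequences is needed.

The ingredients are classical. The closest method is that of Andrews and Pollard (1994), who combined a fixed high moment with chaining and brackets for strongly mixing arrays. Bounding cumulants by separating distant indices is standard; see Janson (1988), Saulis and Statulevičius (1991), and Döring, Jansen and Schubert (2022). Under geometric strong mixing, Dedecker, Kroll, Merlevède and Wendler (2026, Proposition 1) derive a sharper moment inequality from a Bernstein inequality, and Alvarez and Pinto (2023) bound local empirical processes up to logarithmic factors. Our peeling and argmax steps follow Kim and Pollard (1990) and van der Vaart and Wellner (1996, Section 3.2).

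## 2. Limit theory for fixed and drifting criteria

Let $\{z_t\}$ be strictly stationary with marginal $P$. Write $Pf=\int f\,dP$, $\mathbb P_nf=n^{-1}\sum_{t=1}^nf(z_t)$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. On $\mathbb R^d$ we use the maximum norm $|\cdot|$, a choice that affects only constants. Nonmeasurable suprema are replaced by measurable majorants. Constants $C$ may change from line to line but do not depend on $n$.

Fix a sequence $0<h_n\le1$ such that $nh_n\ge n^a$ for some $a>0$ and all large $n$, and put
$$r=r_n=(nh_n)^{-1/3}.$$
A fixed criterion corresponds to $h_n=1$.

**Definition (Regular class).** *The functions $\{f_{n,\theta}:\theta\in\Theta\subset\mathbb R^d\}$ form a regular class at $\theta_0$ if the following hold on a neighborhood $U\subset\Theta$ of $\theta_0$, for all large $n$.*

**(Q):** *The functions $h_nf_{n,\theta}$ are uniformly bounded and, for a negative definite matrix $V$,*
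$$P(f_{n,\theta}-f_{n,\theta_0})=\tfrac12(\theta-\theta_0)'V(\theta-\theta_0)+o(|\theta-\theta_0|^2+r_n^2)\qquad(\theta\to\theta_0,\ n\to\infty).$$

**(E):** *For all $\theta'\in U$ and $\varepsilon>0$,*
$$P\sup_{\theta\in U:\,|\theta-\theta'|\le\varepsilon}h_n|f_{n,\theta}-f_{n,\theta'}|^2\le C\varepsilon .$$

**(Var):** *For all $\theta,\theta'\in U$,*
$$h_n\operatorname{Var}\{\mathbb G_n(f_{n,\theta}-f_{n,\theta'})\}\le C|\theta-\theta'|.$$

Conditions (Q) and (E) are local forms of Seo and Otsu's conditions (i) and (iii). Condition (Var) is the added one. For independent data it follows from (E), and Section 4 gives other sufficient conditions.

Let $\alpha_m$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(z_t:t\le0)$ and $B\in\sigma(z_t:t\ge m)$.

**Assumption A.** *$\alpha_m=O(m^{-b})$ for every $b>0$.*

The estimator is any $\hat\theta$ satisfying
$$\mathbb P_nf_{n,\hat\theta}\ge\sup_{\theta\in\Theta}\mathbb P_nf_{n,\theta}-o_p(r_n^2).\tag{1}$$
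Its limit law is expressed through $g_{n,s}=n^{1/6}h_n^{2/3}(f_{n,\theta_0+rs}-f_{n,\theta_0})$ and
$$H(s,s')=\lim_{n\to\infty}\sum_{t=-n}^n\operatorname{Cov}\{g_{n,s}(z_0),g_{n,s'}(z_t)\}.\tag{2}$$
These formulas, and the drift in Theorem 1, follow the 2018 paper, which repairs a power of $h_n$, a missing centering and a sign in the 2013 text.

For comparison we record the *original hypotheses* of Seo and Otsu (2013). Let $\beta_m\ge2\alpha_m$ be the $\beta$-mixing coefficients, with $\beta_0=1$. Let $Q_g$ be the inverse of $x\mapsto P\{|g|>x\}$, and put
$$\|g\|_{2,\beta}^2=\int_0^1\beta^{-1}(u)Q_g(u)^2du=\sum_{m\ge0}\int_0^{\beta_m}Q_g(u)^2du,\qquad \beta^{-1}(u)=\#\{m\ge0:\beta_m>u\}.\tag{3}$$
They assume:

- $\beta_m=O(\rho^m)$ for some $\rho<1$, and either $h_n=1$ or $h_n\to0$ with $n^{1/2}h_n\to\infty$;
- (Q) and (E), the latter on all of $\Theta$, with a population criterion that is uniquely maximized and twice continuously differentiable at $\theta_0$;
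- **(N):** $|\theta-\theta'|\le Ch_n^{1/2}\|f_{n,\theta}-f_{n,\theta'}\|_2$ near $\theta_0$;
- **(L):** $\sup_n\|g_{n,s}\|_{2,\beta}<\infty$ for each $s$;
- consistency of $\hat\theta$.

Their conclusion also presupposes that (2) exists and that the limit process has a unique maximizer. We count these two requirements among the original hypotheses. Theorem 1 uses neither (N) nor (L).

For the rest of this section, Assumption A holds, the class is regular, and $n$ is large. Define
$$S\psi=\sum_{t=1}^n\{\psi(z_t)-P\psi\},\qquad \psi_s=rh_n(f_{n,\theta_0+rs}-f_{n,\theta_0}),\qquad Z_n(s)=S\psi_s=\mathbb G_ng_{n,s}.$$
Let $T=\{s:|s|\le c/r\}$, where $c>0$ is small enough that $\theta_0+rT\subset U$. Since $nh_nr^3=1$, the conditions give, for $s,s'\in T$,
$$|\psi_s|\le Cr,\qquad nP\sup_{s\in T:\,|s-s'|\le\varepsilon}|\psi_s-\psi_{s'}|^2\le C\varepsilon,\qquad\|Z_n(s)-Z_n(s')\|_2^2\le C|s-s'|.\tag{4}$$
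Set $\ell=\lceil r^{-1/4}\rceil$. Because $n\le r^{-3/a}$, Assumption A gives
$$n^k\alpha_\ell=O(r^b)\quad\text{for all }k,b>0.\tag{5}$$

The only fact about mixing that we use is Ibragimov's (1962) inequality: if $X$ is $\sigma(z_t:t\le0)$-measurable and $Y$ is $\sigma(z_t:t\ge m)$-measurable, then $|\operatorname{Cov}(X,Y)|\le4\alpha_m\|X\|_\infty\|Y\|_\infty$.

We also recall the algebra of cumulants (Leonov and Shiryaev, 1959). With $\pi$ running over the partitions of $\{1,\dots,k\}$, the joint cumulant is
$$\kappa(X_1,\dots,X_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}E\prod_{i\in B}X_i.\tag{6}$$
It is multilinear, is unaffected by added constants when $k\ge2$, and vanishes if its arguments split into two independent nonempty groups. Writing $\kappa_k(X)=\kappa(X,\dots,X)$, we have $EX^k=\sum_\pi\prod_{B\in\pi}\kappa_{|B|}(X)$.

**Lemma C.** *Let $|\psi|\le C_0r$ and $v=nP\psi^2$. For each $k\ge3$ and each even $p$,*
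$$|\kappa_k(S\psi)|\le C(r^{(k-2)/2}v+r^{k/2}),\qquad\|S\psi\|_p\le C(\|S\psi\|_2+v^{1/2}+r^{1/2}),$$
*where the constants depend on $\psi$ only through $C_0$.*

*Proof.* Expand $\kappa_k(S\psi)$ as the sum of $\kappa(\psi(z_{t_1}),\dots,\psi(z_{t_k}))$ over all $n^k$ tuples of times.

At most $k!\,n\ell^{k-1}$ tuples have, after sorting, all consecutive gaps below $\ell$. By (6) and Hölder's inequality, each contributes at most $CP|\psi|^k\le Cr^{k-2}v/n$.

Every other tuple splits into an early and a late group at least $\ell$ apart. Replacing the late group by an independent copy makes the cumulant zero. By Ibragimov's inequality, it changes each moment in (6) by at most $C\alpha_\ell$. Such a tuple therefore contributes at most $C\alpha_\ell$, and
$$|\kappa_k(S\psi)|\le C(\ell^{k-1}r^{k-2}v+n^k\alpha_\ell).$$
The first claim follows from (5) and the bound $\ell^{k-1}\le Cr^{-(k-2)/2}$, valid for $k\ge3$.

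In particular, $|\kappa_k(S\psi)|\le C(v^{1/2}+r^{1/2})^k$ for $k\ge3$, while $\kappa_1(S\psi)=0$ and $\kappa_2(S\psi)=\|S\psi\|_2^2$. Expressing $E(S\psi)^p$ in cumulants gives the second claim. □

The remainder $r^{1/2}$ has the same order for every $p$. We can thus take $p$ large enough to absorb a maximum over polynomially many points.

**Lemma M.** *There are an even $p>2d$ and a constant $C$ such that, for every cube $D\subset T$ of side $\delta$,*
$$\Big\|\sup_{s,s'\in D}|Z_n(s)-Z_n(s')|\Big\|_p\le C(\delta^{1/2}+r^{1/4}).$$

*Proof.* Subdivide $D$ dyadically, stopping at the first level $J\ge0$ with $\delta2^{-J}\le r/n$. Since $\delta\le2c/r$, we have $2^J\le Cr^{-2-3/a}$. Fix an even $p\ge4d(2+3/a)$, so that $2^{Jd/p}\le Cr^{-1/4}$. We use twice the bound $\|\max_{i\le N}|X_i|\|_p\le N^{1/p}\max_i\|X_i\|_p$.

Link the center of each of the $2^{jd}$ cubes at level $j$ to the center of its parent. By (4) and Lemma C, the increment of $Z_n$ along such a link has $L_p$-norm at most $C\{(\delta2^{-j})^{1/2}+r^{1/2}\}$. Hence the largest difference of $Z_n$ between a level $J$ center and the center of $D$ has $L_p$-norm at most
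$$C\sum_{j=1}^J2^{jd/p}\{(\delta2^{-j})^{1/2}+r^{1/2}\}\le C(\delta^{1/2}+r^{1/4}).$$

Now take a level $J$ cube $A$ with center $s_A$, and let $\Delta=\sup_{s\in A}|\psi_s-\psi_{s_A}|$. Then
$$\sup_{s\in A}|Z_n(s)-Z_n(s_A)|\le S\Delta+2nP\Delta.$$
By (4), $\Delta\le Cr$ and $nP\Delta^2\le Cr/n$. So both $nP\Delta$ and $\|S\Delta\|_2$ are at most $n(P\Delta^2)^{1/2}\le Cr^{1/2}$. By Lemma C, the right side of the last display has $L_p$-norm at most $Cr^{1/2}$. Its maximum over the $2^{Jd}$ cubes has norm at most $Cr^{1/4}$. □

These two lemmas give the rate, the Gaussian limit and tightness.

**Theorem 1.** *Let Assumption A hold, let $0<h_n\le1$ with $nh_n\ge n^a$ for some $a>0$ and all large $n$, and let $\{f_{n,\theta}\}$ satisfy (Q), (E) and (Var). Suppose that $\hat\theta$ satisfies (1), that $\hat\theta\to_p\theta_0\in\operatorname{int}\Theta$, and that the limit (2) exists.*

*Then $\hat\theta-\theta_0=O_p((nh_n)^{-1/3})$. There is a Gaussian process $Z$ on $\mathbb R^d$ with continuous paths, mean $s'Vs/2$ and covariance $H$, and it attains its maximum almost surely. If the maximizer is almost surely unique, then*
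$$(nh_n)^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}\arg\max_sZ(s).$$

*Proof.* Put $\hat s=(\hat\theta-\theta_0)/r$ and
$$M_n(s)=r^{-2}\mathbb P_n(f_{n,\theta_0+rs}-f_{n,\theta_0})=Z_n(s)+nP\psi_s.$$
Then $M_n(0)=Z_n(0)=0$, and $\hat s$ maximizes $M_n$ up to $o_p(1)$. By (Q), $nP\psi_s\to s'Vs/2$ uniformly on bounded sets. After decreasing $c$, (Q) also gives $\lambda>0$ such that $nP\psi_s\le-\lambda|s|^2$ for all $s\in T$ with $|s|\ge1$. Write $B_K=\{s:|s|\le K\}$.

*Step 1: rate.* With probability tending to one, $\hat s\in T$ and $M_n(\hat s)\ge-1$. On this event, $2^{j-1}<|\hat s|\le2^j$ with $j\ge1$ forces $\sup_{T\cap B_{2^j}}Z_n\ge\lambda4^{j-1}-1$. Lemma M and Markov's inequality give, for large $i$,
$$\limsup_n\Pr\{|\hat s|>2^i\}\le C\sum_{j>i}2^{j/2}4^{-j}.$$
Thus $\hat s=O_p(1)$.

*Step 2: finite dimensional convergence.* Fix $s,s'$ and let $\gamma_t$ be the covariance in (2). Since $g_{n,s}=\sqrt n\,\psi_s$, (4) gives $|\gamma_t|\le C$ for all $t$. Ibragimov's inequality gives $|\gamma_t|\le Cn\alpha_\ell$ for $|t|\ge\ell$. Therefore
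$$\Big|\operatorname{Cov}\{Z_n(s),Z_n(s')\}-\sum_{|t|\le n}\gamma_t\Big|\le\sum_{|t|\le n}\frac{|t|}n|\gamma_t|\le C\Big(\frac{\ell^2}n+n^2\alpha_\ell\Big)\to0,$$
and the covariance of $Z_n$ tends to $H$.

For a fixed linear combination $\psi$ of the $\psi_s$, we have $nP\psi^2=O(1)$. By Lemma C, every cumulant of $S\psi$ of order at least three tends to zero. The method of moments and the Cramér–Wold device give centered Gaussian limits with covariance $H$.

*Step 3: tightness.* Tile $B_K$ by $(2K/\delta)^d$ closed cubes of side $\delta$. Two points less than $\delta$ apart lie in intersecting cubes, so Lemma M gives
$$\limsup_n\Big\|\sup_{s,s'\in B_K:\,|s-s'|<\delta}|Z_n(s)-Z_n(s')|\Big\|_p\le C(K/\delta)^{d/p}\delta^{1/2}.$$
This tends to zero with $\delta$ because $p>2d$. On a compact set, finite dimensional convergence and asymptotic equicontinuity imply weak convergence in the uniform norm to a process with continuous paths (van der Vaart and Wellner, 1996, Section 1.5). Hence a continuous version of $Z$ exists, and $M_n$ converges weakly to $Z$ on every $B_K$.

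*Step 4: maximizers.* Lemma M passes to the limit and yields $E\sup_{B_{2^j}}|Z(s)-s'Vs/2|\le C2^{j/2}$ for $j\ge0$. Multiplying by $4^{-j}$ and summing shows that $Z(s)=s'Vs/2+o(|s|^2)$ almost surely as $|s|\to\infty$. So the set $\mathcal A$ of maximizers of $Z$ is nonempty and compact.

Let $F$ be closed. If $\hat s\in F\cap B_K$, then $\sup_{F\cap B_K}M_n\ge\sup_{B_K}M_n-o_p(1)$. By Step 3 and the portmanteau theorem,
$$\limsup_n\Pr\{\hat s\in F\cap B_K\}\le\Pr\Big\{\sup_{F\cap B_K}Z\ge\sup_{B_K}Z\Big\}\le\Pr\{\mathcal A\cap F\ne\emptyset\}+\Pr\{\mathcal A\not\subset B_K\}.$$
Letting $K\to\infty$ and using Step 1 gives $\limsup_n\Pr\{\hat s\in F\}\le\Pr\{\mathcal A\cap F\ne\emptyset\}$. When $\mathcal A$ is a single point, this is convergence in distribution. □

The maximizer is almost surely unique whenever $\operatorname{Var}\{Z(s)-Z(s')\}>0$ for all $s\ne s'$ (Kim and Pollard, 1990, Lemma 2.6). The theorem covers every bandwidth allowed in the 2013 paper. The 2018 paper also allows $nh_n$ to diverge more slowly than any power of $n$, and that range is not treated here.

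## 3. Failure without the variance condition

Inequality (3) of Seo and Otsu (2013) uses the constant $M=\frac12\sup_{0<x\le1}x^{-1}\int_0^x\beta^{-1}(u)du$. Since $\beta^{-1}$ is nonincreasing, $2M=\#\{m\ge0:\beta_m>0\}$. Thus $M$ is infinite unless the data are *finitely dependent*, meaning that $\beta_m=0$ for some $m$.

The following example shows that no other argument can close this gap. It also applies to Theorem 1 of the 2018 paper, which permits $h_n=1$.

**Theorem 2.** *Let $b_1,b_2,\dots$ be any positive numbers. There are a process with $\beta_m\le b_m$ for all $m\ge1$ and a fixed criterion on $\Theta=[-1,1]$ that satisfy all the original hypotheses with $\theta_0=0$, and for which*
$$\Pr\{\arg\max_sZ(s)<0\}=\tfrac12,\qquad\text{but}\qquad\Pr\{\hat\theta>0\}\to1\ \text{ along }n=8^k.$$
*In particular, $n^{1/3}\hat\theta$ does not converge in distribution to $\arg\max_sZ(s)$.*

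The criterion will have many narrow peaks to the right of zero, with random heights that persist over time. Each peak is too small to affect (L) or $H$, but the highest of them determines $\hat\theta$.

*Proof.* We may assume $b_m\le2^{-m}$. Choose integers $k_1\ge2$ and $k_{m+1}\ge2k_m$ such that $2\sum_{k\ge k_m}k^22^{-k}\le b_m$. For $k\ge1$ put
$$L_k=1+\#\{m:k_m\le k\},\quad N_k=\lceil L_k(1+\log L_k)^{1/2}\rceil,\quad w_k=2^{-k}/N_k,\quad q_k=L_kw_k.$$
Then $L_k\uparrow\infty$, $L_k\le k$, $L_{2k}\le L_k+1$ and $N_k\le k^2$. Moreover,
$$L_k/N_k\to0,\qquad(L_k/N_k)\log N_k\to\infty.\tag{7}$$

*Construction.* Take mutually independent variables $\xi_t$ and $\zeta_{k,j,t}$, for $t\in\mathbb Z$, $k\ge1$ and $1\le j\le N_k$. Each $\xi_t$ is a fair sign. Each $\zeta_{k,j,t}$ equals $\pm1$ with probability $q_k/2$ each, and is zero otherwise. Set
$$\eta_{k,j,t}=\frac1{L_k}\sum_{i=0}^{L_k-1}\zeta_{k,j,t-i},\qquad z_t=(\xi_t,(\eta_{k,j,t})_{k,j}).$$
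Then $|\eta_{k,j,t}|\le1$ and $E\eta_{k,j,t}^2=w_k$. The autocovariances of $\eta_{k,j,\cdot}$ are nonnegative and sum to $q_k$.

Cut $[2^{-k},2^{1-k}]$ into $N_k$ intervals $I_{k,j}$ of length $w_k$. Let $\tau_{k,j}$ be the symmetric tent function of height one supported on $I_{k,j}$. With $\sigma(\theta)=\operatorname{sgn}(\theta)|\theta|^{1/2}$, define
$$f_\theta(z)=\xi\sigma(\theta)-\theta^2+\sum_{k,j}\eta_{k,j}\tau_{k,j}(\theta).$$
Almost surely, only finitely many $\eta_{k,j,t}$ are nonzero at each $t$. So the sample criterion is continuous and has a maximizer.

*Mixing.* The future $(z_t)_{t\ge m}$ involves $\zeta_{k,j,i}$ with $i\le0$ only if $L_k>m$, that is, $k\ge k_m$, and then for at most $L_k$ values of $i$. Replace these variables by independent copies. The resulting future has the same law and is independent of $(z_t)_{t\le0}$. It differs from the true future only if one of the replaced variables or its copy is nonzero. Hence
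$$\beta_m\le2\sum_{k:L_k>m}N_kL_kq_k=2\sum_{k:L_k>m}L_k^22^{-k}\le b_m.\tag{8}$$

*Conditions (Q), (N) and (E).* We have $|f_\theta|\le3$ and $Pf_\theta=-\theta^2$. By orthogonality, $\|f_\theta-f_{\theta'}\|_2\ge|\sigma(\theta)-\sigma(\theta')|\ge|\theta-\theta'|/2$. This gives (Q) and (N).

For (E), let $I=[\theta'-\varepsilon,\theta'+\varepsilon]\cap\Theta$. For $\theta\in I$, each of the first two terms of $f_\theta-f_{\theta'}$ has square at most $2\varepsilon$. At most two tents contribute to the third term. The squared oscillation of $\tau_{k,j}$ on $I$ is at most $2|I\cap I_{k,j}|/w_k$, where $|\cdot|$ denotes length. So the expected supremum of the squared third term is at most $4\sum_{k,j}|I\cap I_{k,j}|\le8\varepsilon$.

*Consistency.* Since $E(\mathbb P_n\eta_{k,j})^2\le q_k/n$,
$$E\sup_\theta|\mathbb P_nf_\theta-Pf_\theta|^2\le\frac2n\Big(1+\sum_kN_kq_k\Big)\to0.$$
Thus every $\hat\theta$ satisfying (1) is consistent.

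*Condition (L) and the kernel.* We have $g_{n,s}=\xi\sigma(s)-n^{-1/2}s^2+e_{n,s}$, where $e_{n,s}=0$ for $s\le0$. For $s>0$, choose $(k,j)$ with $sn^{-1/3}\in I_{k,j}$. Then $e_{n,s}$ is $\eta_{k,j}$ times a number in $[0,n^{1/6}]$. Also $n^{1/3}\le s2^k$, so $k\to\infty$ with $n$. By (3), (7) and (8),
$$\|\eta_{k,j}\|_{2,\beta}^2\le\sum_{m\ge0}\min(w_k,\beta_m)\le L_{2k}w_k+2\sum_{i>2k}i^32^{-i}=o(2^{-k}).$$
Hence $\|e_{n,s}\|_{2,\beta}\to0$. The other two terms of $g_{n,s}$ are bounded and $\sum_m\beta_m<\infty$, so (L) holds.

Different tents have independent heights. The contribution of $e_{n,s}$ and $e_{n,s'}$ to the sum in (2) is therefore at most $n^{1/3}q_k\le sL_k/N_k\to0$. Thus $H(s,s')=\sigma(s)\sigma(s')$, and
$$Z(s)=G\sigma(s)-s^2,\qquad G\sim N(0,1).$$
Its maximizer is unique and has the sign of $G$.

*The estimator.* Let $n=8^k$ and $M_n(s)=n^{2/3}\mathbb P_nf_{sn^{-1/3}}$. For $s\le0$ we have $M_n(s)=\sigma(s)\mathbb G_n\xi-s^2$, so $\sup_{s\le0}M_n(s)=O_p(1)$.

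The tips of the tents $\tau_{k,1},\dots,\tau_{k,N_k}$ correspond to points $s\in[1,2]$. The sums $\sum_{t=1}^n\eta_{k,j,t}$ and $\sum_{t=1}^n\zeta_{k,j,t}$ differ by at most $2L_k$. So the value of $M_n$ at the $j$th tip is $Y_j+O_p(1)$, uniformly in $j$, where
$$Y_j=n^{-1/3}\sum_{t=1}^n\zeta_{k,j,t}.$$
The $Y_j$ are independent with variance $L_k/N_k$. Put $y_k=\{(L_k/N_k)\log N_k\}^{1/2}$. Since $nq_k\ge4^k/k^2$, the Berry–Esseen theorem gives, for large $k$,
$$\Pr\{Y_j>y_k\}\ge1-\Phi(\sqrt{\log N_k})-C(nq_k)^{-1/2}\ge N_k^{-2/3}.$$
Consequently $\Pr\{\max_jY_j\le y_k\}\le\exp(-N_k^{1/3})\to0$, while $y_k\to\infty$ by (7). So $\sup_{s>0}M_n(s)\to\infty$ in probability, and (1) forces $\Pr\{\hat\theta>0\}\to1$.

Convergence in distribution to $\arg\max_sZ(s)$ would require $\liminf_n\Pr\{\hat\theta<0\}\ge1/2$. □

In this example, (L) and the convergence in (2) hold uniformly on bounded sets. Making those hypotheses locally uniform would therefore not repair the original statement.

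## 4. Applications

**4.1. Cases in which the original statement holds.** We say that the criterion has a *sharp edge* if, for some $s$, the sequence $\{g_{n,s}^2\}_n$ is not uniformly integrable. This is so whenever $P\{g_{n,s}\ne0\}\to0$ and $\limsup_nPg_{n,s}^2>0$, the usual situation for differences of indicator functions.

**Corollary 1.** *Under the original hypotheses, $(nh_n)^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}\arg\max_sZ(s)$ in each of the following cases:*

*(a) the data are finitely dependent;*

*(b) the criterion has a sharp edge.*

*Proof.* If $\beta_m=0$, then $\operatorname{Var}(\mathbb G_nf)\le2mPf^2$ for every $f$. So (E) implies (Var), and Theorem 1 gives (a).

For (b), the terms of the series in (3) are nonincreasing, so (L) gives
$$\sup_n\int_0^{\beta_m}Q_{g_{n,s}}(u)^2du\le\frac{C}{m+1}.$$
If every $\beta_m$ were positive, this would make $\{g_{n,s}^2\}_n$ uniformly integrable. Hence some $\beta_m$ is zero, and (a) applies. □

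Theorem 2 and part (a) identify the mixing rates for which the original statement is true. Given $0\le b_m=O(\rho^m)$, it holds for all processes with $\beta_m\le b_m$ exactly when some $b_m$ is zero. The proof of (b) also shows that (L) confines sharp-edged criteria to finitely dependent data. Dropping (L) is what allows the applications below.

**4.2. Verifying the variance condition.** Let $\phi=h_n(f_{n,\theta}-f_{n,\theta'})$, $y=h_n|\theta-\theta'|$, and $c_m=|\operatorname{Cov}\{\phi(z_0),\phi(z_m)\}|$. Condition (E) gives $c_0\le P\phi^2\le Cy$, and (Var) follows from $\sum_{m\ge0}c_m\le Cy$. Under (Q), (E) and Assumption A, each of the following is sufficient, with constants uniform in $n$ and $\theta,\theta'\in U$.

1. The maximal correlations $\rho_m$ between $z_0$ and $z_m$ are summable. Indeed, $c_m\le\rho_mP\phi^2$.
2. $\|\phi\|_{2,\beta}^2\le Cy$, which is what the original norm comparison and (E) would give. Rio's (1993) inequality $c_m\le2\int_0^{2\alpha_m}Q_\phi(u)^2du$ and (3) yield $\sum_mc_m\le2\|\phi\|_{2,\beta}^2$.
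3. $c_m\le Cy^{1+b}$ for some $b>0$ and all $m\ge1$. Then $c_m\le C\min(y^{1+b},\alpha_m)\le Cy\,\alpha_m^{b/(1+b)}$, which is summable in $m$.

**4.3. Maximum score estimator.** Here $h_n=1$ and, up to a term free of $\theta$, the criterion is a bounded function of the data times $\mathbb I\{x'\theta\ge0\}$. The parameter ranges over the unit sphere and is expressed in local coordinates.

Let Assumption A hold and let $x_t$ have compact support. Suppose that $x_0$ and the pairs $(x_0,x_m)$, $m\ge1$, have densities bounded by a common constant. The differences $f_\theta-f_{\theta'}$ with $|\theta-\theta'|\le\varepsilon$ vanish unless $x$ lies in a pair of wedges of volume $O(\varepsilon)$ within the support. This gives (E), and it gives the third condition of Section 4.2 with $b=1$. So (Var) holds.

By the same bound, the nonzero lags contribute at most
$$Cn^{1/3}\sum_{m\ge1}\min(n^{-2/3},\alpha_m)\le Cn^{-1/6}\sum_{m\ge1}\alpha_m^{1/4}\to0$$
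to (2). Suppose finally that (Q) holds, that $\hat\theta$ is consistent, and that under independent sampling $H$ exists and $Z$ has a unique maximizer. Theorem 1 then shows that the estimator has the same limit law as under independent sampling.

## References

[1] Alvarez, L. and C. Pinto (2023) A maximal inequality for local empirical processes under weak dependence, arXiv:2307.01328.

[2] Andrews, D. W. K. and D. Pollard (1994) An introduction to functional central limit theorems for dependent stochastic processes, *International Statistical Review*, 62, 119-132.

[3] Chernoff, H. (1964) Estimation of the mode, *Annals of the Institute of Statistical Mathematics*, 16, 31-41.

[4] Dedecker, J., Kroll, M., Merlevède, F. and M. Wendler (2026) The empirical process of strongly mixing data, arXiv:2612.26461.

[5] Döring, H., Jansen, S. and K. Schubert (2022) The method of cumulants for the normal approximation, *Probability Surveys*, 19, 185-270.

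[6] Doukhan, P., Massart, P. and E. Rio (1995) Invariance principles for absolutely regular empirical processes, *Annales de l'Institut Henri Poincaré, Probability and Statistics*, 31, 393-427.

[7] Ibragimov, I. A. (1962) Some limit theorems for stationary processes, *Theory of Probability and Its Applications*, 7, 349-382.

[8] Janson, S. (1988) Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs, *Annals of Probability*, 16, 305-312.

[9] Kim, J. and D. Pollard (1990) Cube root asymptotics, *Annals of Statistics*, 18, 191-219.

[10] Leonov, V. P. and A. N. Shiryaev (1959) On a method of calculation of semi-invariants, *Theory of Probability and Its Applications*, 4, 319-329.

[11] Manski, C. F. (1975) Maximum score estimation of the stochastic utility model of choice, *Journal of Econometrics*, 3, 205-228.

[12] Rio, E. (1993) Covariance inequalities for strongly mixing processes, *Annales de l'Institut Henri Poincaré, Probability and Statistics*, 29, 587-597.

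[13] Rio, E. (1997) About the Lindeberg method for strongly mixing sequences, *ESAIM: Probability and Statistics*, 1, 35-61.

[14] Saulis, L. and V. A. Statulevičius (1991) *Limit Theorems for Large Deviations*, Kluwer, Dordrecht.

[15] Seo, M. H. and T. Otsu (2013) Extending the scope of cube root asymptotics, preliminary manuscript, London School of Economics.

[16] Seo, M. H. and T. Otsu (2018) Local M-estimation with discontinuous criterion for dependent and limited observations, *Annals of Statistics*, 46, 344-369. Statements are cited from arXiv:1610.02753.

[17] van der Vaart, A. W. and J. A. Wellner (1996) *Weak Convergence and Empirical Processes*, Springer, New York.
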